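# Optimal Worst-Case Error for Differentially Private Contingency Tables over Binary Hierarchies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cascade Sampling, due to Dharangutte, Gao, Gong and Wang, perturbs a table so that all its hierarchical totals have the same error variance. We determine how far any private mechanism can improve its expected worst-case error, when each of $d$ attributes carries a perfect binary tree and the counts are unbounded. For depths $k_1,\dots,k_d$ and fixed $\varepsilon\ge0$, $\delta\in(0,1)$, the optimal error is $\Theta(\Gamma\sqrt d)$ with $\Gamma=\prod_j(1+k_j/3)^{1/2}$. The cascade has error $\Theta(\Gamma\sqrt{k_1+\dots+k_d})$. For a fixed common depth and fixed $\varepsilon>0$, with $d\to\infty$ and $\delta\to0$ at any rate (including $\delta=0$), we find the optimal error up to a factor $1+o(1)$. Unbiased, consistent input perturbation attains it, and data-independent Gaussian noise does not.

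## 1 Introduction

This paper studies the largest error in a privately released contingency table. Official statistics are cross-classified by attributes such as geography and age, and each attribute is reported at several resolutions. Dharangutte, Gao, Gong and Wang [1] introduced Cascade Sampling for such data. It adds correlated Gaussian noise to the cells so that every hierarchical total has the same variance. They bound the expected worst-case error for one attribute, and give a two-attribute version whose analysis they leave open. With $d$ attributes, two questions arise.

**The cost of simultaneous accuracy.** The largest error of the cascade exceeds its standard deviation by about the square root of the logarithm of the number of totals. How much of this factor must every mechanism pay?

**The cost of good statistical properties.** Symmetric input noise is unbiased and consistent, and its law can be published. Can a mechanism gain accuracy by giving up these properties?

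We answer both for perfect binary hierarchies and unbounded counts. Let $\Gamma=\prod_j(1+k_j/3)^{1/2}$, where $k_j$ is the depth of the $j$th hierarchy. At fixed $\varepsilon\ge0$ and $\delta\in(0,1)$, the optimal error is $\Theta(\Gamma\sqrt d)$, uniformly over $d$ and the depths (Theorem 3.6). So the depths can be removed from the union bound, but the number of attributes cannot.

For a fixed common depth $k$ and fixed $\varepsilon>0$, with $d\to\infty$ and $\delta\to0$, the optimal error is
$$(2+o(1))\,\frac{\Gamma}{\varepsilon}\sqrt{h_kd\cdot\min\{\ln(1/\delta),\,g_kd\}}$$
for explicit constants $h_k,g_k$ (Theorem 3.7). The case $k=1$ is the classical problem of releasing all marginals of $d$ binary attributes. In that case, if $\ln(1/\delta)\le g_1d$, the cascade can be improved by a factor of $1.897\ldots$ and no more.

The lower bounds allow bias, inconsistency and data-dependent noise. The upper bounds use symmetric input perturbation.

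## 2 Problem Formulation

Attribute $j\in\{1,\dots,d\}$ takes values in $\{0,1\}^{k_j}$, the leaves of a perfect binary tree of depth $k_j\ge1$. Nodes are binary strings $v$, and $|v|$ is the depth. A *cell* $i$ is a tuple of leaves and a *box* $C$ is a tuple of nodes. There are $n=\prod_j2^{k_j}$ cells and $m=\prod_j(2^{k_j+1}-1)$ boxes.

The workload $W\in\{0,1\}^{m\times n}$ has $W_{Ci}=1$ when each node of $C$ is a prefix of the corresponding leaf of $i$. For $d=1$ these are the nodal queries of [1]. For $d=2$ they are the submatrix totals of [1].

A database is any $\mathbf x\in\mathbb Z_{\ge0}^n$. A mechanism $\mathcal M$ with values in $\mathbb R^m$ is $(\varepsilon,\delta)$-DP if $\mathbb P[\mathcal M(\mathbf x)\in A]\le e^\varepsilon\mathbb P[\mathcal M(\mathbf x')\in A]+\delta$ for all Borel $A$ whenever $\|\mathbf x-\mathbf x'\|_1\le1$.

### 2.1 Definitions

**Definition 2.1.** The *expected worst-case error* is $\mathsf{err}(\mathcal M)=\sup_{\mathbf x}\mathbb E\|\mathcal M(\mathbf x)-W\mathbf x\|_\infty$. Its infimum over all $(\varepsilon,\delta)$-DP mechanisms is $\mathsf{OPT}$.

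**Definition 2.2.** A random vector $Y$ *$(\varepsilon,\delta)$-hides* a vector $y$ if $\mathbb P[Y+y\in A]\le e^\varepsilon\mathbb P[Y\in A]+\delta$ for all Borel $A$.

**Definition 2.3.** In the *many-attribute regime*, all depths equal a fixed $k$, the parameter $\varepsilon>0$ is fixed, $d\to\infty$, and $0\le\delta=\delta(d)\to0$. We put
$$S_k=\ln(k+3)+\frac{\binom k2\ln2-3\ln3}{k+3},\qquad h_k=\frac{21\ln3+(4k-32)\ln2}{3(k+3)},\qquad g_k=k\ln2-S_k,$$
and $\mathcal L=\min\{\ln(1/\delta),g_kd\}$, with $\ln(1/0)=\infty$.

We often drop the subscript $k$. In this regime, asymptotic notation may depend on $k$, $\varepsilon$ and a fixed slack parameter $\theta\in(0,1/4)$. We write $|z|$ for the Euclidean norm, $\phi$ for the standard normal density and $\bar\Phi$ for its upper tail.

## 3 Truncated input perturbation mechanism

We first describe the geometry of the cascade, then modify its noise and state the privacy and error guarantees. All proofs are in Appendix A.

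### 3.1 Correlation structure

Consider one tree of depth $k$. Take an orthonormal basis of $\mathbb R^{2^k}$ consisting of $e_*$ and one vector $e_v$ for each internal node $v$. Define
$$\ell_\varnothing=e_*,\qquad \ell_{v0}=\tfrac12\ell_v+\tfrac{\sqrt3}2e_v,\qquad \ell_{v1}=\tfrac12\ell_v-\tfrac{\sqrt3}2e_v.$$
This is the recursion of [1]. For a leaf $i$, let
$$r_i=(1+k/3)^{-1/2}\Big(e_*+3^{-1/2}\sum_{v}\pm e_v\Big).$$
The sum is over proper prefixes $v$ of $i$, with sign $+$ exactly when $v0$ is a prefix of $i$.

Give node $v$ the probability $u_v=2^{-|v|}p_{|v|}$, where
$$(p_0,p_1,\dots,p_{k-1},p_k)=\tfrac1{k+3}\big(\tfrac83,1,\dots,1,\tfrac43\big).$$
Let $\Lambda$ be diagonal, with entries $\Lambda_*=3/(k+3)$ and $\Lambda_v=2^{-|v|}/(k+3)$.

Direct calculation shows that the diagonal of $\Lambda$ is a probability vector of entropy $S$, and that $u$ has entropy $S+h$. The uniform law on leaves has entropy $S+g$. We have $h>0$ by its formula, and $g>0$ because the diagonal of $\Lambda$ is not uniform.

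For $d$ attributes, define $\ell_C,r_i,u_C,\Lambda$ by tensor products. Let $L$ have rows $\ell_C$ and let $R$ have columns $r_i$.

**Lemma 3.1.** For all $d$ and all depths:

(a) The $\ell_C$ and $r_i$ are unit vectors, $W=\Gamma LR$, and $|\langle\ell_C,\ell_{C'}\rangle|\le\frac12$ for $C\ne C'$.

(b) $\sum_Cu_C\ell_C\ell_C^\top=\frac1n\sum_ir_ir_i^\top=\Lambda$.

(c) $|\langle\ell_C,Pr_i\rangle|\le1/\Gamma$ for every coordinate projection $P$.

Since $W$ has rank $n$, $R$ is invertible. For a noise vector $N\in\mathbb R^n$, consider the input perturbation
$$\mathcal M_N(\mathbf x)=W(\mathbf x+R^{-1}N)=W\mathbf x+\Gamma LN.$$
It is consistent, and it is unbiased when $N$ is symmetric and integrable. It is $(\varepsilon,\delta)$-DP exactly when $N$ $(\varepsilon,\delta)$-hides every $\pm r_i$.

*Cascade Sampling* is the choice $N=\sigma G$ with $G$ standard Gaussian. For $d\le2$ this is the construction of [1]. We always give it the smallest private scale $\sigma_0=\sigma_0(\varepsilon,\delta)$.

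In the many-attribute regime, almost all of each $r_i$ lies in a much smaller subspace. Assign *level* $0$ to $e_*$ and level $|v|+1$ to $e_v$, and put $(\pi_0,\dots,\pi_k)=(3,1,\dots,1)/(k+3)$. Let $T$ be spanned by those tensor basis vectors in which, for every $a$, the number of factors of level $a$ is within $d^{2/3}$ of $\pi_ad$. Let $P$ be the projection onto $T$. Call $C$ *heavy* if $|P\ell_C|\ge1/d$ and *light* otherwise. Put $\tau=e^{-d^{3/4}}$.

**Lemma 3.2.** In the many-attribute regime:

(a) The entries of $\Lambda$ on $T$ are $e^{-Sd+O(d^{2/3})}$. The norms $\rho=|Pr_i|$ and $\beta=|(I-P)r_i|$ do not depend on $i$, and $\beta\le e^{-\Omega(d^{1/3})}$.

(b) Every heavy box has $u_C=e^{-(S+h)d+O(d^{2/3})}$. The light boxes have total $u$-mass at most $2\beta^2$.

(c) Uniformly over $|y|\le1$, at most $e^{o(d)}$ of the vectors $\ell_C$ and $r_i$ have inner product with $y$ of absolute value at least $\tau^2$.

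Thus about $e^{(S+h)d}$ boxes matter, and they lie essentially in $e^{Sd}$ dimensions. We will pay a union bound only over the ratio $e^{hd}$.

### 3.2 Truncated Cascade algorithm

Our first mechanism works for all depths.

**Definition 3.3 (Bounded Cascade).** Let $\chi(t)$ equal $0$ for $t\le0$, $t^3/(1-t)$ for $0<t<1$, and $\infty$ for $t\ge1$. Put $s_0=\sqrt{2d\ln3}$. The Bounded Cascade is $\mathcal M_{\sigma Z}$, where $Z$ has density proportional to
$$\exp\Big(-\tfrac12|z|^2-\sum_C\chi\big(|\langle\ell_C,z\rangle|-s_0\big)\Big).$$

The second mechanism is for the many-attribute regime. Put $s=\sqrt{2(1+\theta)hd}+1$, and for $z\in T$ define
$$V(z)=\sum_C\big(|\langle\ell_C,z\rangle|-s\big)_+^3,\qquad U(z)=\min_{c\in\mathbb R^n}\big\{V(z-PRc)+\|c\|_1\big\}.$$
The penalty $V$ suppresses large errors. The function $U$ is an even convex minorant of $V$ with $|U(z+tPr_i)-U(z)|\le|t|$.

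Let $q(b)=e^{-b^2/2+4b}$. For $b\ge8$, a *$b$-jump* along $y_1,\dots,y_n$ is a sum $\sum_i\eta_iy_i$ with independent coefficients. Each $\eta_i$ is standard Laplace with probability $q(b)$ and zero otherwise.

> **Algorithm 1: Truncated Cascade**
>
> 1. Set $b=\sqrt{2(1+\theta)\mathcal L}$ and $\sigma=(1+\theta)(b+3)/\varepsilon$.
> 2. Draw $Z\in T$ with density proportional to $e^{-|z|^2/2-U(z)}$.
> 3. If $\ln(1/\delta)>gd$, add to $Z$ an independent $b$-jump along the vectors $Pr_i/\rho$.
> 4. Independently, let $Z'$ be a standard Gaussian on $T^\perp$ plus an independent $2\sqrt{\ln n}$-jump along the vectors $(I-P)r_i/\beta$.
> 5. Release $\mathcal M_{\sigma Z+Z'}(\mathbf x)$.

Both mechanisms are unbiased and consistent, and their noise laws do not depend on the data.

### 3.3 Privacy property

**Theorem 3.4.** (a) There is an absolute constant $K$ such that, for all $d$, all depths and all $\delta\in(0,1)$, the Bounded Cascade with $\sigma=K/\delta$ is $(0,\delta)$-DP.

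(b) In the many-attribute regime, Algorithm 1 is $(\varepsilon,\delta)$-DP for all large $d$.

### 3.4 Utility analysis

The error of the Bounded Cascade never exceeds $\sigma\Gamma(s_0+1)$. For Algorithm 1, the point is that replacing $V$ by $U$ barely changes the noise law.

**Proposition 3.5.** In the many-attribute regime, Algorithm 1 has error at most $(1+o(1))\sigma\Gamma s$.

Our main results say that these bounds cannot be improved.

**Theorem 3.6.** Fix $\varepsilon\ge0$ and $\delta\in(0,1)$. There are $c_1,c_2>0$, depending only on $(\varepsilon,\delta)$, such that for all $d\ge1$ and $k_1,\dots,k_d\ge1$,
$$c_1\Gamma\sqrt d\le\mathsf{OPT}\le c_2\Gamma\sqrt d.$$
The Bounded Cascade attains the upper bound with probability one.

**Theorem 3.7.** In the many-attribute regime,
$$\mathsf{OPT}=(2+o(1))\,\frac{(1+k/3)^{d/2}}{\varepsilon}\sqrt{h_kd\cdot\min\{\ln(1/\delta),\,g_kd\}}.$$
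Algorithm 1 attains this when $\theta\to0$ slowly enough.

For the lower bounds, we write the noise of an arbitrary mechanism as the gradient $Z$ of a convex function evaluated at a Gaussian vector $G$. Lemma 3.1(b) expresses $\mathbb E\langle Z,\Lambda G\rangle$ both as an average over cells and as an average over boxes. Privacy forces the convex function to curve, which bounds the first average from below. Accuracy bounds the second from above.

**Proposition 3.8.** (a) At fixed $\varepsilon\ge0$ and $\delta\in(0,1)$, Cascade Sampling has error $\Theta(\Gamma\sqrt{\log n})$.

(b) In the many-attribute regime with $\delta>0$, it has error $(2+o(1))\Gamma\varepsilon^{-1}\sqrt{d\ln(2^{k+1}-1)\ln(1/\delta)}$.

(c) Under the assumptions of (b), every $(\varepsilon,\delta)$-DP mechanism that adds centered, data-independent Gaussian noise to $W\mathbf x$ has error at least $(2-o(1))\Gamma\varepsilon^{-1}\sqrt{(S+h)d\ln(1/\delta)}$.

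**Comparison of bounds.** At fixed privacy, the cascade is suboptimal by a factor of the order of the square root of the average depth. In the many-attribute regime with $\ln(1/\delta)\le gd$, the factor tends to $\sqrt{\ln(2^{k+1}-1)/h}$. No choice of Gaussian covariance brings that limit below $\sqrt{1+S/h}$. Once $\delta\le e^{-gd}$, approximate privacy has no first-order advantage over pure privacy.

## 4 Related literature

Barak et al. [2] began the study of consistent private contingency tables. Gaussian mechanisms of optimal variance for marginals were given by Xiao et al. [3] and by Lebeda, Nikolov and Tang [4]. Lebeda, Pagh and Sejer [5] proved that the cascade minimizes the maximum variance among Gaussian factorization mechanisms on a perfect binary tree. Since the factorization norm $\gamma_2$ is multiplicative, this gives $\gamma_2(W)=\Gamma$. The case $k=1$ is in [6]. Lemma 3.1(b) is a dual certificate for this known value.

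Factorization lower bounds for arbitrary mechanisms [7, 8] are of order $\Gamma$ at small constant privacy parameters, and do not contain the factor $\sqrt d$. Bairaktari, Dahl and Larsen [9] and Harrison and Leeman [10] showed that the full union-bound factor is necessary for prefix sums. That closes the gap for one-dimensional ranges left in [1]. It does not apply to boxes, where Theorem 3.6 shows that only part of the factor is necessary.

Avoiding the union bound for unstructured queries was studied in [11, 12, 13, 14]. Definition 3.3 adapts the bounded noise of Dagan and Kur [14] to correlated queries. Independent bounded noise on each box has error $O(\prod_j(k_j+1)^{1/2})$ at fixed privacy. The order in Theorem 3.6 was therefore essentially known for bounded $d$. In general, however, that product exceeds $\Gamma$ by a factor of at least $(3/2)^{d/2}$. To our knowledge, the order at fixed privacy for growing $d$, and the leading constant, are new even for $k=1$.

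Several ingredients are borrowed:

- The reduction to data-independent noise follows Bhaskara et al. [15]; see also [7].
- The subspace $T$ is a typical subspace in the sense of Schumacher [16].
- Passing from $V$ to $U$ is McShane's Lipschitz extension formula, a device used for private graph statistics in [17].
- The jumps are in the spirit of Huber's contaminated Gaussian [18].
- Comparison with a Gaussian by monotone transport is standard in proofs of functional inequalities [19].
- The factor $\sqrt{gd}$ is analogous to the logarithmic factor in the volume bounds of Hardt and Talwar [20].

## 5 Numerical comparison

The table evaluates the formulas above; it does not report simulations. The last two columns give limiting ratios to $\mathsf{OPT}$ in the many-attribute regime with $\ln(1/\delta)\le g_kd$.

| $k$ | $h_k$ | $g_k$ | Cascade Sampling | Any Gaussian noise |
|---|---|---|---|---|
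| 1 | 0.305 | 0.131 | 1.90 | ≥ 1.68 |
| 2 | 0.429 | 0.297 | 2.13 | ≥ 1.88 |
| 4 | 0.571 | 0.703 | 2.45 | ≥ 2.15 |
| 8 | 0.699 | 1.683 | 2.99 | ≥ 2.55 |

For all marginals of $d$ binary attributes under pure privacy with fixed $\varepsilon$, the optimal error is $(0.399\ldots+o(1))\,d\,(4/3)^{d/2}/\varepsilon$.

## 6 Discussion and Future Work

For these tables, unbiasedness and consistency cost at most a constant factor at fixed privacy. They cost nothing to first order in the many-attribute regime.

Our mechanisms do not keep all the advantages of the cascade. We claim neither equal variances nor a linear-time sampler, and the $o(1)$ terms may decay slowly. The lower bounds use large counts, so data-dependent methods may do better on sparse tables. Natural next questions are fast sampling, the sharp constant at fixed $\delta$, and unbalanced hierarchies.

## Appendix A. Technical proofs

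### A.1 Standard tools

**(T1) Prékopa's theorem** (see [21]). Marginals of log-concave functions are log-concave.

An even log-concave function on $\mathbb R$ is nonincreasing in $|t|$. So if $Z$ has density proportional to $e^{-|z|^2/2-U(z)}$ with $U$ even and convex, then $|\langle y,Z\rangle|$ is stochastically dominated by the absolute value of an $N(0,|y|^2)$ variable.

**(T2) Variance and concentration** [21, 22]. Let $\nu$ have density proportional to $e^{-|z|^2/2-V(z)}$, with $V$ convex and $C^2$. For $f\in C^1\cap L^2(\nu)$,
$$\operatorname{Var}_\nu f\le\mathbb E_\nu\langle\nabla f,(I+\nabla^2V)^{-1}\nabla f\rangle.$$
If $\nu(A)\ge\frac12$, then $\nu\{\operatorname{dist}(z,A)>t\}\le2e^{-t^2/4}$.

**(T3) The Brenier–McCann theorem** [23]. Every compactly supported probability measure on a Euclidean space is the law of $\nabla\Psi(G)$, with $G$ standard Gaussian and $\Psi$ convex and Lipschitz.

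**(T4) Hermite expansions.** Let $H_j$ be the orthonormal Hermite polynomials. If $G_1,G_2$ are jointly standard normal with correlation $t$, then $\mathbb EH_j(G_1)H_l(G_2)=t^j\mathbf 1[j=l]$. Mehler's formula gives $\sum_jt^jH_j(y)^2=(1-t^2)^{-1/2}e^{ty^2/(1+t)}$ for $|t|<1$.

For a bounded function $\kappa$ supported in $[-X,X]$, put $\psi=\kappa/\phi$. Its Hermite coefficients are $\hat\psi_j=\int\kappa H_j$. Parseval's identity, and Cauchy–Schwarz with Mehler's formula, give respectively
$$\sum_j\hat\psi_j^2\le3e^{X^2/2}\!\int\kappa^2,\qquad\sum_j\hat\psi_j^2t^j\le2e^{tX^2}\Big(\int|\kappa|\Big)^2\quad(0\le t\le\tfrac12).\tag{1}$$

For $X\ge1$, the *edge test at $X$* is the function $\psi$ obtained from $\kappa=\frac12(\mathbf 1_{[X-1,X]}-\mathbf 1_{[-X,-X+1]})$. It is odd, its Gaussian $L^1$ norm is $1$, and $\hat\psi_1=X-\frac12$.

### A.2 The correlation structure

**Proof of Lemma 3.1.** We work in one tree. All the computations multiply over attributes.

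(a) The norms follow from the definitions. Put $\gamma=\sqrt{1+k/3}$. The identity $\gamma\langle\ell_v,r_i\rangle=W_{vi}$ holds at the root. It passes to the children because $\sqrt3\gamma\langle e_v,r_i\rangle=W_{v0,i}-W_{v1,i}$.

Siblings have inner product $-\frac12$. For other distinct nodes with $|v|\ge|v'|$, we have $\langle\ell_v,\ell_{v'}\rangle=\frac12\langle\ell_{\mathrm{parent}(v)},\ell_{v'}\rangle$.

(b) In both sums, off-diagonal entries cancel between the two subtrees below the deeper coordinate. The diagonal of the second sum is $\Lambda$ by inspection.

For the first sum, put $t_a=\sum_{c\ge a}p_c4^{a-c}$. From $t_a=p_a+t_{a+1}/4$ we get $t_a=\frac4{3(k+3)}$ for $1\le a\le k$, and $t_0=\frac3{k+3}$. The diagonal entries are $t_0=\Lambda_*$ and $2^{-|v|}\frac34t_{|v|+1}=\Lambda_v$.

(c) The absolute values of the coordinatewise products of $\ell_v$ and $r_i$ sum to at most $\gamma^{-1}(2^{-|v|}+\sum_{a=1}^{|v|}2^{-a})=\gamma^{-1}$. ∎

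**Proof of Lemma 3.2.** (a) The logarithm of an entry of $\Lambda$ is a linear function of the level counts, and equals $-Sd$ at the counts $d\pi$. The squared entries of $r_i$ form a probability distribution under which the $d$ levels are independent with law $\pi$. Hoeffding's inequality then bounds $\beta^2$.

(b) Let $M_{ca}$ be the squared mass that $\ell_v$ puts on level $a$ when $|v|=c$. The matrix $M$ is triangular with positive diagonal, and $pM=\pi$ by Lemma 3.1(b).

Suppose $C$ has $n_c$ nodes of depth $c$. Under the squared entries of $\ell_C$, the levels are independent with expected counts $(n_c)_cM$. If $C$ is heavy, Hoeffding's inequality forces these expectations to be within $2d^{2/3}$ of $d\pi$. Inverting $M$ gives $n_c=dp_c+O(d^{2/3})$, hence the estimate for $u_C$. The last claim follows from $\sum_Cu_C|(I-P)\ell_C|^2=\beta^2$.

(c) Treat the two families separately. In one tree, distinct vectors of a family have absolute inner product at most some $\mu_k<1$. So indices that differ in at least $d^{4/5}$ attributes give absolute inner product at most $\tau^4/2$ for large $d$.

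Suppose $N$ pairwise distant vectors each have absolute inner product at least $\tau^2$ with $y$. Their suitably signed sum shows that $N^2\tau^4\le N+N^2\tau^4/2$, so $N\le2\tau^{-4}=e^{o(d)}$. Take a maximal such collection. Every other qualifying index is within Hamming distance $d^{4/5}$ of it, and a ball of this radius has $e^{o(d)}$ elements. ∎

### A.3 Upper bounds

Write $z_C=\langle\ell_C,z\rangle$.

**Proof of Theorem 3.4(a).** The density $f$ of $Z$ is $C^2$ with compact support. Integration by parts gives
$$\mathbb E(\partial_{r_i}\ln f)^2=-\mathbb E\,\partial_{r_i}^2\ln f=1+\sum_C\langle\ell_C,r_i\rangle^2\,\mathbb E\chi''(|Z_C|-s_0).$$
By (T1), $Z_C$ has density proportional to $\phi(t)e^{-\chi(|t|-s_0)}\omega(t)$, with $\omega$ even and nonincreasing in $|t|$. Since $s_0\ge1$,
$$\mathbb E\chi''(|Z_C|-s_0)\le\frac{\phi(s_0)\int_0^1\chi''e^{-\chi}}{\int_0^1\phi}=O(3^{-d}).$$
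Also $\sum_C\langle\ell_C,r_i\rangle^2=\Gamma^{-2}\prod_j(k_j+1)\le3^d$. By Cauchy–Schwarz, $\int|\partial_{r_i}f|=O(1)$. Hence the total variation distance between $Z$ and $Z\pm r_i/\sigma$ is $O(1/\sigma)$. ∎

**Lemma A.1.** Let $Z$ have density proportional to $e^{-|z|^2/2-U(z)}$, where $U$ is $2$-Lipschitz along each of the unit vectors $y_1,\dots,y_n$. Let $b$ exceed a suitable absolute constant, and let $0<\mu\le1$. Then:

(a) $Z$ $(\mu(b+3),q(b))$-hides each $\pm\mu y_i$.

(b) $Z$ plus an independent $b$-jump along the $y_i$ $(\mu(b+3),0)$-hides each $\pm\mu y_i$.

*Proof.* Condition on the component of $Z$ orthogonal to $y_i$. The remaining coordinate has a density $f$ satisfying, for an absolute $c>0$,
$$|f'(t)|\le(|t|+2)f(t)\ \text{ a.e.},\qquad c\,e^{-t^2/2-2|t|}\le f(t)\le c^{-1}e^{-t^2/2+2|t|}.$$
For $|t|\le b$ we have $f(t)\le e^{\mu(b+3)}f(t\pm\mu)$. The remaining mass is at most $q(b)$. This proves (a).

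For (b), it suffices to add the $i$th term of the jump, since adding the others is post-processing. Let $f_1$ be the convolution of $f$ with the Laplace density. Then $|f_1'|\le f_1$, and $f_1(t)\ge c'e^{-|t|}$ for an absolute $c'>0$. For $|t|>b$ and $b$ large, these bounds give $|f'(t)|\le q(b)f_1(t)$. So the logarithmic derivative of $(1-q(b))f+q(b)f_1$ is at most $b+2$ in absolute value almost everywhere. ∎

**Proof of Theorem 3.4(b).** For large $d$, $U$ is $2$-Lipschitz along each $Pr_i/\rho$, and $q(b)\le e^{-(1+\theta/2)\mathcal L}$. Apply Lemma A.1 with $\mu=\rho/\sigma$. Use part (a) if $\mathcal L=\ln(1/\delta)$ and part (b) otherwise. In both cases $\sigma Z$ $(\varepsilon/(1+\theta),\delta)$-hides $\pm Pr_i$.

By part (b) with $U=0$ and $\mu=\beta$, the vector $Z'$ $(o(1),0)$-hides $\pm(I-P)r_i$. Composition completes the proof. ∎

**Proof of Proposition 3.5.** Let $\nu$ and $\tilde\nu$ be the laws on $T$ with densities proportional to $e^{-|z|^2/2-V}$ and $e^{-|z|^2/2-U}$. Write $\partial_i$ for the derivative along $Pr_i$.

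*Step 1: the error under $\nu$.* By (T1), each nondegenerate $z_C$ has density $e^{-(|t|-s)_+^3}$ times an even function that is nonincreasing in $|t|$. Hence $\nu\{|z_C|>s+t\}\le e^{-t^3}$ for $t\ge1$. Since $m=e^{O(d)}$, we get $\mathbb E_\nu\|Lz\|_\infty\le s+O(d^{1/3})$.

*Step 2: second derivatives of $V$ are small.* Fix $i$, and put $a_C=\langle\ell_C,Pr_i\rangle$ and
$$Q=\partial_i^2V=6\sum_Ca_C^2(|z_C|-s)_+,\qquad Q_1=6\sum_Ca_C^2(|z_C|-s+1)_+.$$
By Lemmas 3.1(b) and 3.2,
$$\sum_{C\text{ heavy}}a_C^2\le e^{(S+h)d+o(d)}\langle Pr_i,\Lambda Pr_i\rangle\le e^{hd+o(d)}.$$
By (T1), $\mathbb E_\nu(|z_C|-s+1)_+$ is at most $e^{-(1+\theta)hd}$ for heavy boxes and at most $e^{-d^2}$ for light ones. Thus $\mathbb E_\nu Q_1\le e^{-\Omega(d)}$.

By Markov's inequality and (T2), outside a set of $\nu$-measure at most $2e^{-d^2/4}$ we can write $z=z'+y$ with $Q_1(z')\le2\mathbb E_\nu Q_1$ and $|y|\le d$. By Lemma 3.2(c), only $e^{o(d)}$ boxes have $|y_C|>1$. Using Lemma 3.1(c),
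$$Q(z)\le Q_1(z')+6\sum_Ca_C^2(|y_C|-1)_+\le Q_1(z')+6d\,\Gamma^{-2}e^{o(d)}\le e^{-\Omega(d)}.$$
Let $j=\lceil\sqrt d\rceil$. By (T1), $\|Q\|_{L^{2j}(\nu)}\le e^{O(d)}$. Hölder's inequality on the exceptional set now gives
$$\|Q\|_{L^j(\nu)}\le e^{-\Omega(d)}+e^{O(d)}(2e^{-d^2/4})^{1/(2j)}\le e^{-\Omega(d)}.$$

*Step 3: first derivatives of $V$ are small.* The function $D=\partial_iV$ is odd, and $\nabla D=HPr_i$ with $H=\nabla^2V\succeq0$. Apply (T2) to $|D|^j\operatorname{sgn}D$, which has mean zero. Since $H(I+H)^{-1}H\preceq H$,
$$\mathbb E_\nu D^{2j}\le j^2\,\mathbb E_\nu[D^{2j-2}Q].$$
By Hölder, $\|D\|_{2j}^2\le j^2\|Q\|_j$. Therefore
$$\zeta:=\mathbb E_\nu\max_i|\partial_iV|\le n^{1/(2j)}\max_i\|\partial_iV\|_{2j}\le e^{-\Omega(d)}.$$

*Step 4: $\tilde\nu$ is close to $\nu$.* For $t\ge0$, let
$$V_t(z)=\min_{\|c\|_1\le t}V(z-PRc),\qquad \mathcal I(t)=\int_T e^{-|z|^2/2-V_t(z)}\,dz.$$
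The function $V_t(z)$ is jointly convex, so $\ln\mathcal I$ is concave by (T1). Convexity also gives $V_t\ge V-t\max_i|\partial_iV|$, and this maximum grows at most quadratically in $z$. By dominated convergence, the right derivative of $\ln\mathcal I$ at $0$ is at most $\zeta$. Hence $\mathcal I(t)\le e^{\zeta t}\mathcal I(0)$ for all $t\ge0$.

Because $V_t$ is nonincreasing in $t$,
$$e^{-V}\le e^{-U}=\sup_{t\ge0}e^{-t-V_t}\le\int_0^\infty e^{-t-V_t}\,dt.$$
The normalizing constant of $\tilde\nu$ is thus at most $\mathcal I(0)/(1-\zeta)$, so $\tilde\nu\ge(1-\zeta)\nu$. By (T1), $\mathbb E_{\tilde\nu}\|Lz\|_\infty^2=O(d)$. Cauchy–Schwarz on the remaining mass $\zeta$ gives
$$\mathbb E_{\tilde\nu}\|Lz\|_\infty\le\mathbb E_\nu\|Lz\|_\infty+O(\sqrt{\zeta d})\le(1+o(1))s.$$

*Step 5: the other noise is negligible.* Suppose line 3 of the algorithm adds a jump $J$. Then $q(b)\le e^{-(1+\theta/2)gd}$. The coefficients $a_{Ci}=\langle\ell_C,Pr_i\rangle/\rho$ satisfy $|a_{Ci}|\le2/\Gamma$ and
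$$\sum_ia_{Ci}^2=n\rho^{-2}\langle P\ell_C,\Lambda P\ell_C\rangle\le e^{gd+o(d)}.$$
For $|t|\le\frac12$ we have $\mathbb Ee^{t\eta_i}\le e^{2q(b)t^2}$. Hence $\mathbb Ee^{\pm d\langle\ell_C,J\rangle}\le2$ for large $d$, and $\mathbb E\|LJ\|_\infty\le\ln(4m)/d=O(1)$.

Finally, $q(2\sqrt{\ln n})\le1/n$ for large $d$. So $\mathbb E\|LZ'\|_\infty\le\sqrt{2\ln(2m)}+1$, which is $o(\sigma s)$ because $\sigma\to\infty$. ∎

These results give the upper bounds in Theorems 3.6 and 3.7. For the latter, note that $\sigma s=(2+o(1))(1+\theta)^2\sqrt{hd\mathcal L}/\varepsilon$ and let $\theta\to0$.

### A.4 Coupling arbitrary noise with a Gaussian

**Lemma A.2.** Suppose an $(\varepsilon,\delta)$-DP mechanism has error at most $\alpha\Gamma$, and let $\delta'>\delta$. Then some random $Y\in\mathbb R^m$ with $\mathbb E\|Y\|_\infty\le\alpha$ $(\varepsilon,\delta')$-hides every $Lr_i$.

*Proof.* Draw $\mathbf x$ uniformly from $\{1,\dots,N\}^n$ and put $Y=(\mathcal M(\mathbf x)-W\mathbf x)/\Gamma$. Let $\mathbf x'$ be $\mathbf x$ with its $i$th entry reduced by one. Then $Y+Lr_i=(\mathcal M(\mathbf x)-W\mathbf x')/\Gamma$. Privacy lets us replace $\mathcal M(\mathbf x)$ by $\mathcal M(\mathbf x')$, and the laws of $\mathbf x$ and $\mathbf x'$ are at total variation distance $1/N$. So $Y$ $(\varepsilon,\delta+e^\varepsilon/N)$-hides $Lr_i$. Take $N$ large. ∎

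In the rest of this subsection, $(T,P)$ is either as in Section 3.1 or equal to $(\mathbb R^n,I)$. In the second case $\rho=1$.

**Lemma A.3.** Suppose $Y$ $(\varepsilon,\delta)$-hides every $LPr_i$, and $\operatorname{ess\,sup}\|Y\|_\infty<a$. Then there are a finitely valued $F\in\mathbb R^m$, an independent standard Gaussian $G$ on $T$, and convex Lipschitz functions $\Psi_F$ on $T$, such that $Z=\nabla\Psi_F(G)$ satisfies
$$\|LZ+F\|_\infty\le a,\qquad\langle Z,\Lambda Z\rangle\le a^2,$$
and the pair $(Z,F)$ $(\varepsilon,\delta)$-hides every $(Pr_i,0)$.

*Proof.* Write $Y=LZ+F$, where $LZ$ is the orthogonal projection of $Y$ onto $L(T)$ in $L^2(u)$. Then $\langle Z,\Lambda Z\rangle=\|LZ\|_{L^2(u)}^2\le a^2$. Adding $LPr_i$ to $Y$ adds $Pr_i$ to $Z$ and leaves $F$ unchanged. This remains true after rounding $F$ to a grid, which we choose fine enough to keep $\|LZ+F\|_\infty\le a$. Now apply (T3) to each conditional law of $Z$ given $F$. ∎

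For this coupling, Lemma 3.1(b) gives
$$w:=\mathbb E\langle Z,\Lambda G\rangle=\sum_Cu_C\,\mathbb E[\langle\ell_C,Z\rangle\langle\ell_C,G\rangle]=\frac1n\sum_i\mathbb E[\langle r_i,Z\rangle\langle r_i,G\rangle].\tag{2}$$

Accuracy enters through one inequality. Let $\psi$ be an edge test and let $y\in T$ be a unit vector. Since $F$ is independent of $G$ and $\psi$ is odd,
$$\mathbb E[\langle\ell_C,Z\rangle\,\psi(\langle y,G\rangle)]=\mathbb E[(LZ+F)_C\,\psi(\langle y,G\rangle)]\le a.\tag{3}$$

To use privacy, put $y_i=Pr_i/\rho$, $G_i=\langle y_i,G\rangle$ and
$$B_i(\lambda)=\Psi_F(G+\lambda y_i)-\Psi_F(G)-\lambda\langle y_i,Z\rangle\ge0.$$
Let $\xi_i(t)$ be the expected right derivative of $t\mapsto\Psi_F(G-G_iy_i+ty_i)$. It is bounded and nondecreasing. For almost every $t$,
$$\mathbb E[\langle y_i,Z\rangle\mid G_i=t]=\xi_i(t),\qquad\mathbb E[B_i(\lambda)\mid G_i=t]=\int_0^\lambda(\xi_i(t+t')-\xi_i(t))\,dt'.\tag{4}$$

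**Lemma A.4.** For any $\lambda>0$ and reals $c_1,\dots,c_J$, the inequality
$$B_i(\lambda)\ge\rho\sum_{j=1}^J(G_i+\lambda-c_j)$$
fails with probability at most $\sum_{j=1}^J\big(e^{j\varepsilon}\bar\Phi(c_j)+je^{(j-1)\varepsilon}\delta\big)$.

*Proof.* Let $\Psi_f^*(z)=\sup_{y}\{\langle z,y\rangle-\Psi_f(y)\}$. Define
$$A_c=\{(z,f):\Psi_f^*(z)\ge\Psi_f^*(z-\rho y_i)+\rho c\},$$
with the convention that $\infty\ge\infty$ holds.

Almost surely $\Psi_F^*(Z)=\langle Z,G\rangle-\Psi_F(G)$, which is finite. Taking $y=G$ in the supremum gives $\Psi_F^*(Z-\rho y_i)\ge\Psi_F^*(Z)-\rho G_i$. So $(Z,F)\in A_c$ implies $G_i\ge c$. Applying the hiding property $j$ times,
$$\mathbb P[(Z+j\rho y_i,F)\in A_{c_j}]\le e^{j\varepsilon}\bar\Phi(c_j)+je^{(j-1)\varepsilon}\delta.$$
If none of these $J$ events occurs, telescoping gives
$$\Psi_F^*(Z+J\rho y_i)\le\Psi_F^*(Z)+\rho\sum_jc_j.$$
Taking $y=G+\lambda y_i$ in the supremum gives
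$$\Psi_F^*(Z+J\rho y_i)\ge\Psi_F^*(Z)+J\rho(G_i+\lambda)-B_i(\lambda).$$
The two inequalities together prove the claim. ∎

### A.5 The lower bound in Theorem 3.6

**Lemma A.5.** In one tree of any depth $k\ge1$, and for every integer $j\ge2$,
$$0\le\sum_{v,v'}u_vu_{v'}\langle\ell_v,\ell_{v'}\rangle^j\langle\ell_v,\Lambda^{-1}\ell_{v'}\rangle\le\tfrac{15}{16}.$$

*Proof.* Let $f(v)=\ell_v^{\otimes j}$. Let $\Pi$ be the orthogonal projection of $L^2(u)$ onto the column space of $L$, applied coordinatewise. By Lemma 3.1(b), the kernel of $\Pi$ is $\langle\ell_v,\Lambda^{-1}\ell_{v'}\rangle$. So the sum equals $\|\Pi f\|^2=1-\|f_0\|^2$, where $f_0=f-\Pi f$.

Columns of $L$ are additive over siblings. Hence, at every internal node $v$,
$$|f_0(v)-f_0(v0)-f_0(v1)|^2=|f(v)-f(v0)-f(v1)|^2=3-4\cdot2^{-j}+2(-\tfrac12)^j\ge\tfrac94.$$
It follows that $|f_0(v)|^2+|f_0(v0)|^2+|f_0(v1)|^2\ge\frac34$.

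Multiply by $2^{-|v|}/(k+3)$ and sum over internal $v$. These weights total $k/(k+3)\ge\frac14$, and each node $v'$ receives coefficient at most $3u_{v'}$. Therefore $\|f_0\|^2\ge\frac1{16}$. ∎

**Proof of the lower bound.** Suppose a private mechanism has error at most $\alpha\Gamma$, with $\alpha>0$. Take $Y$ from Lemma A.2 and condition on $\|Y\|_\infty\le K\alpha$. This changes its law by at most $1/K$ in total variation. For a suitable $K=K(\varepsilon,\delta)$, the result $(\varepsilon,\frac{1+\delta}2)$-hides every $Lr_i$. Apply Lemma A.3 with $T=\mathbb R^n$ and $a=2K\alpha$.

*Privacy bounds $w$ from below.* Put $\eta=(1-\delta)/4$, and choose $c>0$ with $(e^\varepsilon+2)\bar\Phi(c)\le\eta$. Apply Lemma A.4 with $J=1$, $c_1=c$ and $\lambda=2c+1$. With probability at least $\eta$, both $|G_i|\le c$ and $B_i(\lambda)\ge1$ hold. By (4) and monotonicity, $\xi_i(c+\lambda)-\xi_i(-c-\lambda)\ge\eta/\lambda$. Then (2) gives
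$$w=\frac1n\sum_i\int_0^\infty t\,(\xi_i(t)-\xi_i(-t))\,\phi(t)\,dt\ge\frac\eta\lambda\,\phi(c+\lambda).$$
The right side is positive and depends only on $(\varepsilon,\delta)$.

*Accuracy bounds $w$ from above.* Let $\psi$ be the edge test at $X=\max\{1,\sqrt{d/8}\}$. Put $G_C=\langle\ell_C,G\rangle$ and
$$\Delta=\sum_Cu_C\big(\psi(G_C)-\hat\psi_1G_C\big)\ell_C.$$
Expand by (T4). In each Hermite degree, the double sum over boxes factors over the attributes. So Lemma A.5 and (1) give
$$\mathbb E\langle\Delta,\Lambda^{-1}\Delta\rangle\le(\tfrac{15}{16})^d\sum_j\hat\psi_j^2\le\tfrac32e^{X^2/2-d/16}<4.$$
By Cauchy–Schwarz, $|\mathbb E\langle Z,\Delta\rangle|\le2a$.

Averaging (3) with $y=\ell_C$ gives $\hat\psi_1w+\mathbb E\langle Z,\Delta\rangle\le a$. Hence $Xw/2\le3a=6K\alpha$. With the lower bound on $w$, this proves $\alpha\ge c_1\sqrt d$. ∎

### A.6 The lower bound in Theorem 3.7

Now $T$ is the subspace of Section 3.1. The next lemma says that, on average over many nearly orthogonal directions, the regression of $Z$ on $G$ stays linear far into the Gaussian tail.

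**Lemma A.6.** Consider either of two weighted families of unit vectors:

- heavy boxes, with $y_C=P\ell_C/|P\ell_C|$, $\omega_C=u_C|P\ell_C|^2$ and $\eta=h$;
- cells, with $y_i=Pr_i/\rho$, $\omega_i=\rho^2/n$ and $\eta=g$.

Let $\kappa$ be supported in $[-X,X]$, with $|\kappa|\le d$, $\int\kappa=0$ and $X^2/2\le(1-\theta/2)\eta d$. Put $\psi=\kappa/\phi$. Let $Z\in T$ be coupled in any way to a standard Gaussian $G$ on $T$, with $\langle Z,\Lambda Z\rangle\le d^{O(1)}$. Then, with $\iota$ ranging over the family,
$$\sum_\iota\omega_\iota\,\mathbb E[\langle y_\iota,Z\rangle\,\psi(\langle y_\iota,G\rangle)]=\hat\psi_1\sum_\iota\omega_\iota\,\mathbb E[\langle y_\iota,Z\rangle\langle y_\iota,G\rangle]+o(1).$$

*Proof.* The error term is $\mathbb E\langle Z,\Delta\rangle$, where
$$\Delta=\sum_\iota\omega_\iota\big(\psi(\langle y_\iota,G\rangle)-\hat\psi_1\langle y_\iota,G\rangle\big)y_\iota.$$
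Write $t_{\iota\iota'}=|\langle y_\iota,y_{\iota'}\rangle|$. Since $\hat\psi_0=0$, (T4) gives
$$\mathbb E|\Delta|^2\le\sum_{\iota,\iota'}\omega_\iota\omega_{\iota'}\,t_{\iota\iota'}\sum_{j\ge2}\hat\psi_j^2\,t_{\iota\iota'}^j.$$
Both families satisfy $\sum\omega_\iota\le1$, $\sum\omega_\iota y_\iota y_\iota^\top\preceq P\Lambda$ and $\max\omega_\iota\le e^{-(S+\eta)d+o(d)}$.

For pairs with $t_{\iota\iota'}\le\tau$, use (1) at $t=1/d$. It bounds the inner sum by $d^{O(1)}t_{\iota\iota'}^2$. These pairs contribute at most
$$d^{O(1)}\tau\sum_{\iota,\iota'}\omega_\iota\omega_{\iota'}t_{\iota\iota'}^2\le d^{O(1)}\tau\|P\Lambda\|_{\rm op}\le e^{-Sd-d^{3/4}+O(d^{2/3})}.$$

By Lemma 3.2(c), and because $\tau/d\ge\tau^2$, each $\iota$ has only $e^{o(d)}$ partners with $t_{\iota\iota'}>\tau$. By (1), those pairs contribute at most
$$e^{o(d)}\,e^{-(S+\eta)d}\,e^{X^2/2}\le e^{-Sd-\Omega(d)}.$$
Finally, $|Z|^2\le e^{Sd+O(d^{2/3})}$ by Lemma 3.2(a). Cauchy–Schwarz gives $\mathbb E\langle Z,\Delta\rangle=o(1)$. ∎

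**Proof of the lower bound.** Suppose a private mechanism has error $\alpha\Gamma$. We may assume $\alpha\le d^2$, since the claimed bound on $\alpha$ is $O(d)$.

*Step 1: restrict the shifts to $T$.* Take $Y$ from Lemma A.2 with $\delta'=\delta+e^{-d^2}$. Add $LG'/d$, where $G'$ is an independent standard Gaussian on $T^\perp$.

The privacy loss of $G'/d$ under the shift $-(I-P)r_i$ is $N(\mu^2/2,\mu^2)$ with $\mu=d\beta$. So $G'/d$ $(o(1),e^{-d^2})$-hides that shift. The sum $Y_1=Y+LG'/d$ therefore $(\varepsilon+o(1),O(\delta+e^{-d^2}))$-hides every $LPr_i$. For large $d$, $\mathbb E\|Y_1\|_\infty\le\alpha+1$.

*Step 2: make the noise bounded.* Put $a_0=(1+\theta)(\alpha+1)$ and
$$f(y)=e^{-d^2(\|y\|_\infty-a_0)_+}\,\mathbf 1[\|y\|_\infty\le a_0+1].$$
By Markov's inequality, $\mathbb Ef(Y_1)\ge\theta/(1+\theta)$. Since $\|LPr_i\|_\infty\le1/\Gamma$, for large $d$ we have
$$f(y)\le e^{d^2/\Gamma}f(y+LPr_i)+e^{-d^2/2}.$$
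Let $Y_2$ have the law of $Y_1$ reweighted by $f$ and normalized. The hiding inequality extends from sets to $[0,1]$-valued functions. Apply it to $f\mathbf 1_A$ and use the last display. It follows that $Y_2$ $(\varepsilon_2,\delta_2)$-hides every $LPr_i$, where
$$\varepsilon_2=\varepsilon+o(1),\qquad\delta_2=O(\delta+e^{-d^2/2})=O(e^{-\mathcal L}).$$
Apply Lemma A.3 to $Y_2$ with $a=a_0+2$.

*Step 3: privacy bounds $w$ from below.* Put
$$b=\sqrt{2(1-\theta)\mathcal L},\qquad J=\lceil b/\varepsilon_2\rceil,\qquad c_j=b+\theta+j\varepsilon_2/b.$$
Note that $b\to\infty$. We use $\bar\Phi(b+t)\le e^{-bt}\bar\Phi(b)$ for $t\ge0$. The failure probability in Lemma A.4, with $\lambda=1$, is at most
$$Je^{-\theta b}\bar\Phi(b)+e^{-\mathcal L+O(b)}=o(\bar\Phi(b)).$$
The event $\mathcal E_i=\{b\le G_i\le b+1/b\}$ has probability at least $(1-e^{-1})\bar\Phi(b)$. On this event, $\sum_j(G_i+1-c_j)\ge J(\frac12-\theta-o(1))$. Since $B_i(1)\ge0$ always, we get, uniformly in $i$,
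$$\mathbb E[B_i(1)\mid\mathcal E_i]\ge(\tfrac12-\theta-o(1))\,b/\varepsilon.\tag{5}$$

Let $\phi_b$ be the density of $G_i$ given $\mathcal E_i$, and put $\kappa=\phi_b*\mathbf 1_{[0,1]}-\phi_b$. Then $\kappa$ is supported in $[b,b+2]$, with $|\kappa|=O(b)$, $\int\kappa=0$ and $\int t\kappa(t)\,dt=\frac12$. By (4), the left side of (5) equals
$$\int\kappa\,\xi_i=\mathbb E[\langle y_i,Z\rangle\,\psi(G_i)],\qquad\psi=\kappa/\phi.$$
Because $\mathcal L\le gd$, Lemma A.6 applies to the cells with $X=b+2$. By (2), the $\omega$-weighted sum of these quantities is $w/2+o(1)$. Since $\sum_i\omega_i=\rho^2\to1$,
$$w\ge(1-2\theta-o(1))\,b/\varepsilon.\tag{6}$$

*Step 4: accuracy bounds $w$ from above.* Apply Lemma A.6 to the heavy boxes, with the edge test at $X=\sqrt{2(1-\theta)hd}$. By (3), the left side is at most $a\sum_Cu_C|P\ell_C|\le a$.

The sum on the right is the heavy part of the box average in (2). By Cauchy–Schwarz and Lemma 3.2(b), the light part has absolute value at most $\sqrt2\,a\beta=o(1)$. Hence
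$$(X-\tfrac12)(w-o(1))\le a+o(1).\tag{7}$$

Combining (6) and (7), and recalling that $a=(1+\theta)(\alpha+1)+2$,
$$\alpha\ge\Big(\frac{(1-2\theta)(1-\theta)}{1+\theta}-o(1)\Big)\frac{2\sqrt{hd\mathcal L}}{\varepsilon}.$$
Letting $\theta\to0$ completes the proof. ∎

### A.7 Gaussian mechanisms

**Proof of Proposition 3.8.** The cascade has error $\sigma_0\Gamma\,\mathbb E\|LG\|_\infty$, and $\mathbb E\|LG\|_\infty\le\sqrt{2\ln(2m)}$. By the Sudakov–Fernique inequality, $N$ jointly standard normal variables with pairwise correlations at most $t$ have expected maximum at least $\sqrt{1-t}$ times that of $N$ independent ones.

(a) Use all the boxes, with $t=\frac12$, and note that $\log m=\Theta(\log n)$.

(b) By Lemma 3.2(c), greedy selection gives $me^{-o(d)}$ boxes with $t=\tau^2$. So $\mathbb E\|LG\|_\infty\sim\sqrt{2\ln m}$. By [24], $\sigma_0$ solves
$$\delta=\bar\Phi\big(\varepsilon\sigma_0-\tfrac1{2\sigma_0}\big)-e^\varepsilon\bar\Phi\big(\varepsilon\sigma_0+\tfrac1{2\sigma_0}\big).$$
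For fixed $\varepsilon>0$ and $\delta\to0$, this gives $\sigma_0\sim\sqrt{2\ln(1/\delta)}/\varepsilon$.

(c) Let the noise be $\Gamma Y$, with $\mathbb E\|Y\|_\infty=\alpha$. Decompose $Y=LZ+F$ by orthogonal projection in $L^2(u)$ onto the column space of $L$. Write $Z=\mathbb E[Z\mid F]+\Sigma^{1/2}G$, with $G$ standard Gaussian on $\mathbb R^n$ and independent of $F$.

The output determines $F$ and $R\mathbf x+Z$, hence also $R\mathbf x+\Sigma^{1/2}G$. Privacy therefore forces $\Sigma$ to be invertible, with $\langle r_i,\Sigma^{-1}r_i\rangle\le\sigma_0^{-2}$ for all $i$. Jensen's inequality gives $\langle r_i,\Sigma^{1/2}r_i\rangle\ge\sigma_0$. Writing $G_C=\langle\ell_C,G\rangle$, we obtain
$$\sum_Cu_C\,\mathbb E[Y_CG_C]=\operatorname{tr}(\Lambda\Sigma^{1/2})\ge\sigma_0.$$
The light boxes contribute $O(\alpha\beta^2)$ to this sum.

Let $\psi$ be the edge test at $X=\sqrt{2(1-\theta)(S+h)d}$, and put $A=\sum_{C\text{ heavy}}u_C|\psi(G_C)|$. Then $\mathbb EA\le1$. Split the pairs of boxes at absolute correlation $\tau$, as in Lemma A.6, and apply (1) to $|\kappa|$. This gives
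$$\operatorname{Var}A\le O(d\tau)+e^{-\theta(S+h)d+o(d)}=o(1).$$
Gaussian concentration gives $\mathbb E\|Y\|_\infty^2=O(\alpha^2)$. Joint Gaussianity gives $\mathbb E[Y_C\psi(G_C)]=\hat\psi_1\mathbb E[Y_CG_C]$. Therefore
$$(X-\tfrac12)\big(\sigma_0-O(\alpha\beta^2)\big)\le\sum_{C\text{ heavy}}u_C\,\mathbb E[Y_C\psi(G_C)]\le\mathbb E\big[\|Y\|_\infty A\big]\le(1+o(1))\alpha.$$
Since $X\beta^2\to0$, we get $\alpha\ge(1-o(1))X\sigma_0$. Letting $\theta\to0$ proves (c). ∎
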